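# A short proof of the planar data-selection formula $F(2,n)=2n/(2n-1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose $n$ points, with repetition allowed, from a nonempty finite multiset in the plane, and use their average in place of the mean. It is known that the best choice multiplies the mean squared loss by at most $2n/(2n-1)$, and that this factor is attained. We give a short, self-contained proof for all $n\ge1$. After the usual reduction to three points, we scale their weights to total $n+1$ and remove $n-1$ whole points. The remaining weight is exactly $2$, which makes two terms cancel when a square is expanded. This writes the variance of the three weighted points as a nonnegative combination of the squared errors of at most six selections, with coefficients summing to $2n-1$. The identity replaces the matrix certificates in Petkov's proof.

**Mathematics Subject Classification (2020).** Primary 68Q32; Secondary 52A40.

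**Keywords.** data selection, mean estimation, rounding, variance identity.

## 1 Problem and background

Let $D\subset\mathbb R^d$ be a multiset of $N\ge1$ points. A *selection* is a sequence $x_1,\dots,x_n$ of points of $D$, in which any point may be repeated any number of times. Define

$$L_D(h)=\frac1N\sum_{z\in D}\|h-z\|^2,\qquad L_D^*=\min_{h\in\mathbb R^d}L_D(h),\qquad L_D^*(n)=\min_{x_1,\dots,x_n\in D}L_D\Big(\frac{x_1+\dots+x_n}{n}\Big).$$

Hanneke, Moran, Shlimovich and Yehudayoff [1, Question 1] posed the problem of determining

$$F(d,n)=\sup_{D\subset\mathbb R^d}\frac{L_D^*(n)}{L_D^*},$$

with $0/0$ read as $1$. The value $F(d,n)=2n/(2n-1)$ has been obtained in the following cases.

| Case | Source |
|---|---|
| $d=1$, or $n=1$ | Hanneke, Moran, Shlimovich and Yehudayoff [2] |
| $d=n=2$ | stated in [1] |
| $d=2$, $n\ge2$ | Petkov [3] |
| $d\le3$ | Huang [4], as reported in [5, §1] |

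Borodow [5, §1] also lists recent work on higher dimensions. We have not seen that work or the text of [4], so our comparison of proofs is with [3]. We reprove the main theorem of [3], and the argument covers $n=1$ as well.

**Theorem 1.** *For every $n\ge1$ and every nonempty finite multiset $D\subset\mathbb R^2$,*

$$L_D^*(n)\le\frac{2n}{2n-1}\,L_D^*.$$

*The two sides are equal and positive when $D$ has $2n-1$ points at $(0,0)$ and one at $(1,0)$. Thus $F(2,n)=2n/(2n-1)$, and the supremum is a maximum.*

Petkov first reduces to three points with weights $p_i$. He fixes $n-1$ selected points, with multiplicities $k_i\le n^2p_i/(n-1)$, and draws the last with probabilities $\big(n^2p_i-(n-1)k_i\big)/(2n-1)$. He then computes the second-moment matrix of this random selection, shows by Cauchy–Schwarz that a remainder matrix is positive semidefinite, and returns to the data through a trace inequality [3, Lemmas 5, 10 and 11].

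We keep the reduction, which goes back to [2], and Petkov's idea of fixing $n-1$ points by rounding down and averaging over the last. We make two changes: we round the numbers $(n+1)p_i$, and we also use the three selections that repeat a single point $n$ times. (One such selection already occurs in Petkov's separate treatment of $n=3$ [3, Lemma 8].) With these changes there is no remainder to estimate, and a one-line identity takes the place of the matrix argument. The constant $2n-1$ is not built into any choice. It appears in the last step, from $(n-1)+2n^2=(n+1)(2n-1)$.

## 2 Reduction to three data points

Fix $n\ge1$ and $D\subset\mathbb R^2$. Translating $D$ changes neither $L_D^*$ nor $L_D^*(n)$, so we place its mean at the origin. Set

$$V=\frac1N\sum_{z\in D}\|z\|^2,\qquad q=\min_{x_1,\dots,x_n\in D}\Big\|\frac{x_1+\dots+x_n}{n}\Big\|^2 .$$

Then $L_D(h)=V+\|h\|^2$, so $L_D^*=V$ and $L_D^*(n)=V+q$. The inequality of Theorem 1 is therefore equivalent to

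$$V\ge(2n-1)\,q. \tag{1}$$

The next lemma is the planar case of a variance form of Carathéodory's theorem from [2]; see also [3, Lemma 4]. We prove it by the standard lifting to a paraboloid.

**Lemma 2** (Three points)**.** *There are points $v_1,v_2,v_3\in D$, not necessarily distinct, and weights $p_1,p_2,p_3\ge0$ with sum $1$ such that*

$$\sum_ip_iv_i=0,\qquad \sum_ip_i\|v_i\|^2\le V.$$

*Proof.* Let $K\subset\mathbb R^2\times\mathbb R$ be the convex hull of the lifted points $(z,\|z\|^2)$, $z\in D$. It contains their average $(0,V)$, so its lowest point $(0,t)$ on the vertical axis has $t\le V$. This point is not interior to $K$ in $\mathbb R^3$, so it lies in a face of dimension at most two ($K$ itself, if $K$ is flat). That face is a convex polygon, possibly degenerate, whose vertices are lifted points. Cutting it into triangles by diagonals, we obtain a convex combination $(0,t)=\sum_{i=1}^3p_i\,(v_i,\|v_i\|^2)$ with $v_i\in D$. □

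## 3 A variance identity for every $n$

**Lemma 3** (Splitting identity)**.** *Let $n\ge1$, and let $p_1,p_2,p_3\ge0$ have sum $1$. There are integers $k_i\ge0$ and reals $b_i\ge0$ with*

$$(n+1)p_i=k_i+b_i,\qquad \sum_ik_i=n-1,\qquad \sum_ib_i=2. \tag{2}$$

*Moreover, if $v_1,v_2,v_3$ are vectors in a Euclidean space with $\sum_ip_iv_i=0$, and $s=\sum_ik_iv_i$, then*

$$(n+1)\sum_ip_i\|v_i\|^2=\sum_ik_i\|v_i\|^2+\sum_ib_i\|s+v_i\|^2. \tag{3}$$

*Proof.* The fractional parts of the three numbers $(n+1)p_i$ add up to an integer less than $3$, so their integer parts add up to at least $n-1$. Lower the integer parts, if necessary, to nonnegative integers $k_i$ with sum $n-1$, and put $b_i=(n+1)p_i-k_i$. This gives (2).

From $\sum_ip_iv_i=0$ we get $\sum_ib_iv_i=-s$. Hence

$$\sum_ib_i\|s+v_i\|^2=2\|s\|^2+2\langle s,-s\rangle+\sum_ib_i\|v_i\|^2=\sum_ib_i\|v_i\|^2 .$$

Adding $\sum_ik_i\|v_i\|^2$ to both sides gives (3). □

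The cancellation explains the choice of $n+1$. Removing $n-1$ points with sum $s$ leaves weight $2$ with centroid $-s/2$. This centroid is equidistant from $0$ and $-s$, so the remaining weight has the same second moment about both points.

## 4 Proof of the theorem

**Proposition 4** (Equality example [2])**.** *If $D$ has $2n-1$ points at $(0,0)$ and one at $(1,0)$, then $L_D^*(n)=\frac{2n}{2n-1}L_D^*>0$.*

*Proof.* The mean is $(\frac1{2n},0)$ and the variance is $V=\frac1{2n}-\frac1{4n^2}=\frac{2n-1}{4n^2}$. The averages of selections are the points $(j/n,0)$ with $0\le j\le n$, and the nearest of them are at distance $\frac1{2n}$ from the mean. So $q=\frac1{4n^2}$, and (1) is an equality. □

*Proof of Theorem 1.* Take $v_i,p_i$ from Lemma 2 and $k_i,b_i,s$ from Lemma 3. Each $v_i$ is the average of $n$ copies of itself, and each $s+v_i$ is a sum of $n$ points of $D$. By the definition of $q$,

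$$\|v_i\|^2\ge q,\qquad \|s+v_i\|^2\ge n^2q .$$

Lemma 2, together with (2) and (3), now gives

$$(n+1)V\ \ge\ \sum_ik_i\|v_i\|^2+\sum_ib_i\|s+v_i\|^2\ \ge\ (n-1)q+2n^2q\ =\ (n+1)(2n-1)\,q .$$

This proves (1). Proposition 4 supplies the case of equality. □

*Remark 5* (Exact certificates for every $n$). Let $p=(p_1,p_2,p_3)$ be a probability vector, and let $G_n$ be the set of probability vectors in $\frac1n\mathbb Z^3$. In the terminology of [3], an *exact certificate* is a probability law $\lambda$ on $G_n$ that never uses a coordinate with $p_i=0$ and satisfies

$$\sum_{g\in G_n}\lambda_g\,(g-p)(g-p)^{\mathsf T}=\frac{\operatorname{diag}(p)-pp^{\mathsf T}}{2n-1}. \tag{4}$$

The constructions in [3] give one for every $p$ when $n\in\{2,3\}$, and for $p$ near a vertex of the simplex when $n$ is larger. Lemma 3 gives one for all $n$ and $p$. With $e_1,e_2,e_3$ the standard basis and $k=(k_1,k_2,k_3)$, put

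$$\lambda=\frac1{(n+1)(2n-1)}\sum_{i=1}^3\Big(k_i\,\delta_{e_i}+n^2b_i\,\delta_{(k+e_i)/n}\Big).$$

By (2), the total mass is $1$, and $p_i=0$ forces $k_i=b_i=0$. Given $u\in\mathbb R^3$, apply (3) to the scalars $v_i=\langle e_i-p,u\rangle$, for which $\sum_ip_iv_i=0$ and $\langle (k+e_i)/n-p,u\rangle=(s+v_i)/n$. The result is

$$\sum_g\lambda_g\langle g-p,u\rangle^2=\frac1{2n-1}\sum_ip_iv_i^2=\frac{u^{\mathsf T}\big(\operatorname{diag}(p)-pp^{\mathsf T}\big)u}{2n-1}.$$

Both sides of (4) are symmetric matrices, so (4) follows.

*Remark 6* (The role of the plane). The dimension enters only through the number of points in Lemma 2. With four points, rounding down can leave weight $3$, as it does for $n=2$ and four equal weights, and then the splitting (2) does not exist. The argument therefore does not recover the case $d=3$ attributed to [4].

## AI assistance disclosure

The proof and the text were produced by Claude, an AI system made by Anthropic. No step relies on machine computation. The note has not been refereed.

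## References

[1] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, *Open problem: Data selection for regression tasks*, COLT 2025, Proc. Mach. Learn. Res. **291** (2025), 6225–6229.

[2] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, *Data selection for ERMs*, COLT 2025, Proc. Mach. Learn. Res. **291** (2025), 2634–2665; arXiv:2504.14572.

[3] S. Petkov, *The planar data-selection constants $F(2,n)=2n/(2n-1)$, including $F(2,3)=6/5$ and $F(2,2)=4/3$*, preprint (2026), hexagon:2611.00511v1.

[4] Huang, *Exact data selection: Low dimensions and budget two* (2026); cited through [5].

[5] E. Borodow, *The value of labels in data selection for least squares*, preprint (2026), arXiv:2611.28169.
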